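# A short convergence rate analysis of the symmetric ADMM for nonconvex separable problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia, Gao, Cai and Han proved convergence rates for the symmetric ADMM with two multiplier step sizes $\alpha,\theta$. We give a shorter proof, under a weaker condition on $\alpha$, $\theta$ and the penalty parameter. Its main step is one algebraic identity, which shows that the augmented Lagrangian with a suitably enlarged penalty decreases along the iterates. As in their work, one objective component has a Lipschitz gradient and an invertible constraint matrix, the other constraint matrix has full column rank, and the iterates are assumed bounded. The augmented Lagrangian values then converge, and the smallest of the first $k$ steps has length $O(1/\sqrt k)$. If, moreover, the nonsmooth component is convex, an error bound holds and the critical values are separated, then the iterates converge R-linearly and an auxiliary sequence converges Q-linearly. The linear rates persist under sufficiently small relative errors in the subproblems. Among pairs with $|1-\theta|<1+\alpha$, our step size region for the sublinear rate cannot be enlarged.

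*Mathematics Subject Classification.* 90C26, 49M27.

*Key words and phrases.* Symmetric ADMM, nonconvex minimization, sublinear convergence, linear convergence, error bound.

## 1. Introduction

We study the problem

$$\min\ f(x)+g(y)\quad\text{s.t.}\quad Ax-y-c=0. \tag{1}$$

Here $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous, $g:\mathbb R^m\to\mathbb R$ has an $L$-Lipschitz gradient with $L>0$, $A\in\mathbb R^{m\times n}$ and $c\in\mathbb R^m$. A constraint $Ax-By-c=0$ with $B$ invertible takes this form in the variable $By$; the analysis in [6] also takes $B=I$. With

$$L_\beta(x,y,\lambda)=f(x)+g(y)-\langle\lambda,Ax-y-c\rangle+\frac\beta2\|Ax-y-c\|^2,$$

the symmetric alternating direction method of multipliers (ADMM) with penalty $\beta>0$ is

$$\begin{aligned}
x^{k+1}&\in\arg\min_x L_\beta(x,y^k,\lambda^k),\\
\lambda^{k+\frac12}&=\lambda^k-\alpha\beta(Ax^{k+1}-y^k-c),\\
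y^{k+1}&\in\arg\min_y L_\beta(x^{k+1},y,\lambda^{k+\frac12}),\\
\lambda^{k+1}&=\lambda^{k+\frac12}-\theta\beta(Ax^{k+1}-y^{k+1}-c).
\end{aligned}\tag{2}$$

For convex problems, admissible step sizes were found in [3, 4, 5]. For nonconvex problems, Wu, Li, Wang and Han [12] treated $\theta=1$. Themelis and Patrinos [10] obtained tight results for the relaxed ADMM, which corresponds to that case. For $\alpha=0$, Yang, Pong and Chen [13] allowed $0<\theta<(1+\sqrt5)/2$ in a structured model, and Gonçalves, Melo and Monteiro [2] allowed $0<\theta<2$. A variant with a relaxed $y$-step is analyzed in [1].

Jia, Gao, Cai and Han [6] let both step sizes vary. For bounded iterates and $A$ of full column rank, they proved a sublinear rate [6, Theorem 3.7]. Adding convexity of $f$, an error bound and separation of critical values, they proved linear rates [6, Theorems 4.3 and 4.4]. Their argument uses a recursion for the multiplier differences, as in [2], together with artificial iterates $y^{-1},\lambda^{-1}$ and a merit function of two consecutive iterates. Their linear rate also requires a study of cluster points and a long expansion of $L_\beta$.

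We prove these rates without those devices, in Theorems 3.5 and 4.2. There are two simplifications.

* The primal residuals satisfy a first-order recursion. Exchanging the two residuals in it changes its squared norm by a telescoping term. One Cauchy–Schwarz inequality then controls the increase caused by the multiplier steps (Lemma 3.4).
* Under the assumptions for the linear rate, $L_\beta$ takes finitely many values on each compact set of critical points. With the subgradient inequality, this gives the rate directly (Lemma 4.1).

The shorter argument also gives more. It applies, for all large $\beta$, throughout the region

$$\mathcal D=\{(\alpha,\theta):\ |1-\theta|<1+\alpha,\ \ (2-\alpha-\theta)(2-\alpha-\theta+2\alpha\theta)>0\}.$$

For every other pair with $|1-\theta|<1+\alpha$, and every $\beta$, the method can cycle.

Several ingredients are borrowed. A merit function of the form $L_\beta+\text{const}\cdot\|Ax-y-c\|^2$ appears in [13] for $\alpha=0$. Lemma 3.3 is the standard bookkeeping, also found in [6]. The exchange identity is the classical one behind Blaschke factors and all-pass filters. Section 4 follows the error bound method of Luo and Tseng [9]; see also [7, 8, 11]. We have not found Lemma 3.4 or the region $\mathcal D$ in earlier work.

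Section 2 fixes notation. Sections 3 and 4 prove the sublinear and linear rates, Section 5 treats inexact subproblems, and Section 6 concludes. The appendix, on which nothing else depends, recovers the particular auxiliary sequence and constants of [6], with a necessary correction to the range of one index.

## 2. Preliminaries

Write $w=(x,y,\lambda)$ and $\Delta z^k=z^k-z^{k-1}$. We assume that the minimizers in (2) exist. Constants in $O(\cdot)$ do not depend on $k$.

A real sequence $V_k$ converges *Q-linearly* to $V^*$ if $|V_k-V^*|\le q|V_{k-1}-V^*|$ for some $q<1$ and all large $k$. A sequence $w^k$ converges *R-linearly* to $w^*$ if $\|w^k-w^*\|=O(q^k)$ for some $q\in(0,1)$.

We use the descent lemma: if $\nabla\psi$ is $M$-Lipschitz, then

$$|\psi(z')-\psi(z)-\langle\nabla\psi(z),z'-z\rangle|\le\frac M2\|z'-z\|^2. \tag{3}$$

The set $\operatorname{crit}L_\beta$ consists of the KKT points of (1), defined by

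$$A^T\lambda\in\partial f(x),\qquad \nabla g(y)+\lambda=0,\qquad Ax-y-c=0.$$

If $f$ is convex, this is the zero set of the continuous map

$$e(w)=\big(x-\operatorname{Prox}_f(x+A^T\lambda),\ \nabla g(y)+\lambda,\ Ax-y-c\big),$$

so it is closed. The next two assumptions are those of [6]. They are needed only for the linear rates.

**Assumption 2.1** (error bound). The set $\operatorname{crit}L_\beta$ is nonempty. For each $\zeta\ge\inf L_\beta$ there are $\tau,\varepsilon_0>0$ such that $\operatorname{dist}(w,\operatorname{crit}L_\beta)\le\tau\|e(w)\|$ whenever $\|e(w)\|\le\varepsilon_0$ and $L_\beta(w)\le\zeta$.

**Assumption 2.2** (separation of critical values). The restriction of $L_\beta$ to $\operatorname{crit}L_\beta$ is locally constant.

## 3. Sublinear convergence

Put

$$a=1+\alpha,\qquad b=1-\theta,\qquad s=a-b=\alpha+\theta,\qquad t=a+b,\qquad \ell=L/\beta.$$

**Assumption 3.1.** We have $|b|<a$, so that $s,t>0$, and

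$$\kappa:=\frac{1-\ell}2-\frac{\alpha\theta+G^2}s>0,\qquad\text{where}\quad G:=\frac{(a+|b|)\ell+2|\alpha b|}t.$$

**Remark 3.2.** This is weaker than [6, Assumption 3.1], which requires $s>0$, $|b|<|a|$ and, with $\delta=a-|b|$,

$$\frac{1-\ell}2-\frac{\alpha\theta}s-\frac{3s^2\ell^2+6\alpha^2b^2}{s\delta^2}>0. \tag{4}$$

Indeed, the first two conditions give $|b|<a$. Since $(a+|b|)\delta=st$ and $t\ge\delta$, we have $G\le(s\ell+2|\alpha b|)/\delta$. Now $(X+2Y)^2\le3X^2+6Y^2$ shows that $\kappa$ is at least the left side of (4). For the classical ADMM, $(\alpha,\theta)=(0,1)$, condition (4) reads $\beta>3L$, whereas $\kappa>0$ reads $\beta>2L$.

For $k\ge1$ define

$$r^k=Ax^k-y^k-c,\qquad p^k=-\Delta\lambda^k/\beta,\qquad D_k=\big(\|p^k\|^2+\|\Delta y^k\|^2\big)^{1/2}.$$

**Lemma 3.3.** *Let $s>0$. For $k\ge1$, the iterates of (2) satisfy*

$$p^k=sr^k+\alpha\Delta y^k, \tag{5}$$

$$\nabla g(y^k)+\lambda^k=\beta b\,r^k, \tag{6}$$

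$$L_\beta(w^k)\le L_\beta(w^{k-1})+\frac\beta s\|p^k\|^2-\beta\Big(\frac{1-\ell}2-\frac{\alpha\theta}s\Big)\|\Delta y^k\|^2. \tag{7}$$

*Proof.* Since $Ax^k-y^{k-1}-c=r^k+\Delta y^k$, adding the two multiplier updates gives (5). Optimality of $y^k$ gives $\nabla g(y^k)+\lambda^{k-\frac12}=\beta r^k$, which is (6).

The four steps of (2) increase $L_\beta$ by at most

$$0,\qquad\alpha\beta\|r^k+\Delta y^k\|^2,\qquad-\frac{\beta-L}2\|\Delta y^k\|^2,\qquad\theta\beta\|r^k\|^2,$$

respectively. The third bound follows from (3) and the optimality of $y^k$. Add these bounds and use $s(\alpha\|r+d\|^2+\theta\|r\|^2)=\|sr+\alpha d\|^2+\alpha\theta\|d\|^2$ to obtain (7). ∎

It remains to control the term $\|p^k\|^2$ in (7).

**Lemma 3.4.** *Let $|b|<a$, and put $\omega=\ell+|\alpha|$ and $\mu=sG|b|/\omega$. For $k\ge1$,*

$$\|p^{k+1}\|^2\le G^2\|\Delta y^{k+1}\|^2+\mu\big(\|r^k\|^2-\|r^{k+1}\|^2\big). \tag{8}$$

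*Proof.* Let $d=\Delta y^{k+1}$ and $h=(\nabla g(y^{k+1})-\nabla g(y^k))/\beta$, so that $\|h\|\le\ell\|d\|$. Taking differences in (6) gives $p^{k+1}=h-b(r^{k+1}-r^k)$. By (5), this means

$$u:=ar^{k+1}-br^k=h-\alpha d. \tag{9}$$

Exchange the two residuals and set $v:=ar^k-br^{k+1}$. The cross terms in $\|u\|^2$ and $\|v\|^2$ agree, and $\|u\|\le\omega\|d\|$. Hence

$$\|v\|^2=\|u\|^2+st\big(\|r^k\|^2-\|r^{k+1}\|^2\big)\le\omega^2\|d\|^2+st\big(\|r^k\|^2-\|r^{k+1}\|^2\big).$$

Also $u-v=t(r^{k+1}-r^k)$, so

$$tp^{k+1}=th-b(u-v)=ah+\alpha bd+bv.$$

Thus $t\|p^{k+1}\|\le N\|d\|+|b|\|v\|$, where $N=a\ell+|\alpha b|$. Since $N+|b|\omega=tG$, the Cauchy–Schwarz inequality gives

$$t^2\|p^{k+1}\|^2\le tG\Big(N\|d\|^2+\frac{|b|}\omega\|v\|^2\Big)\le t^2G^2\|d\|^2+t^2\mu\big(\|r^k\|^2-\|r^{k+1}\|^2\big).\qquad∎$$

Our auxiliary sequence is

$$E_k=L_\beta(w^k)+\beta\Big(\frac1s+\varepsilon\Big)\mu\|r^k\|^2,\qquad\text{where}\quad\varepsilon=\frac\kappa{1+G^2}.$$

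It is the augmented Lagrangian at $w^k$ with a penalty parameter at least $\beta$.

**Theorem 3.5.** *Suppose that Assumption 3.1 holds, $A$ has full column rank, and the sequence $\{w^k\}$ generated by (2) is bounded.*

*(i) For $k\ge2$,*

$$E_{k-1}-E_k\ge\beta\varepsilon D_k^2. \tag{10}$$

*The sequences $\{E_k\}$ and $\{L_\beta(w^k)\}$ converge to the same finite limit $E^*$.*

*(ii) There is a constant $C$, depending only on $\alpha,\theta,\beta,L,A$, such that*

$$S:=\sum_{j\ge1}\|\Delta w^j\|^2\le\|\Delta w^1\|^2+\|\Delta w^2\|^2+C(E_1-E^*).$$

*In particular, for each $k\ge1$ some $j\le k$ satisfies $\|\Delta w^j\|\le\sqrt{S/k}$.*

*Proof.* (i) Multiply (8), with $k-1$ in place of $k$, by $\beta(1/s+\varepsilon)$ and add it to (7). This gives

$$E_{k-1}-E_k\ge\beta\varepsilon\|p^k\|^2+\beta(\kappa-\varepsilon G^2)\|\Delta y^k\|^2=\beta\varepsilon D_k^2.$$

By lower semicontinuity, $L_\beta$ is bounded below on bounded sets. Since $E_k\ge L_\beta(w^k)$, the sequence $E_k$ decreases to a finite limit $E^*$, and

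$$\sum_{k\ge2}D_k^2\le\frac{E_1-E^*}{\beta\varepsilon}.$$

By (5), $\|r^k\|=O(D_k)$, so $E_k-L_\beta(w^k)\to0$.

(ii) We have $A\Delta x^k=\Delta y^k+r^k-r^{k-1}$. Since $A$ has full column rank,

$$\|\Delta w^k\|=O(D_k+D_{k-1})\qquad(k\ge2), \tag{11}$$

with a constant depending only on $\alpha,\theta,\beta,A$. Square this and sum over $k\ge3$. ∎

The following proposition is not needed for the rates. It shows that the argument loses no step sizes with $|b|<a$.

**Proposition 3.6.** *Let $|b|<a$. If $(\alpha,\theta)\in\mathcal D$, then Assumption 3.1 holds for all large $\beta$. Otherwise there is a one-dimensional instance of (1), with $A=1$, on which (2) admits a nonconstant sequence of period two for every $\beta>0$.*

*Proof.* As $\beta\to\infty$,

$$\kappa\to\frac12-\frac{\alpha\theta}s-\frac{4\alpha^2b^2}{st^2}=\frac{(t-2\alpha)(t-2\alpha b)}{2t^2}.$$

The numerator on the right is the product in the definition of $\mathcal D$. This proves the first claim.

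Suppose that this product is nonpositive. Take $A=1$, $c=0$, $g=0$, and let $f$ be the indicator function of $\{\pm(t-2\alpha)\}$. We check that

$$w^k=(-1)^k\big(t-2\alpha,\ t,\ -2\alpha b\beta\big)$$

satisfies (2). By symmetry it suffices to check the first iteration. The $x$-step selects a point of $\operatorname{dom}f$ nearest to $y^0+\lambda^0/\beta=t-2\alpha b$. By the sign condition, $x^1=-(t-2\alpha)$ is such a point. The other steps give $\lambda^{1/2}=2\alpha\beta$, $y^1=-t$ and $\lambda^1=2\alpha b\beta$. Finally, $|\Delta y^k|=2t>0$ for all $k\ge1$. ∎

## 4. Linear convergence

In this section $f$ is convex. Let $L_0$ be the ordinary Lagrangian, that is, $L_\beta$ with $\beta=0$. Its subgradients at $w$ are the vectors

$$\xi=\big(z-A^T\lambda,\ \nabla g(y)+\lambda,\ -(Ax-y-c)\big),\qquad z\in\partial f(x).$$

Thus $\operatorname{crit}L_\beta=\{w:0\in\partial L_0(w)\}$. Since $x=\operatorname{Prox}_f(x+z)$ and $\operatorname{Prox}_f$ is nonexpansive, $\|e(w)\|\le\|\xi\|$.

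The function $L_0$ is the sum of $f$ and a function whose gradient is Lipschitz, say with modulus $M$. Convexity and (3) therefore give

$$L_0(w')\ge L_0(w)+\langle\xi,w'-w\rangle-\frac M2\|w'-w\|^2\qquad(\xi\in\partial L_0(w)). \tag{12}$$

**Lemma 4.1.** *Let $f$ be convex, let Assumptions 2.1 and 2.2 hold, and let $\{w^k\}$ be bounded. Suppose that there are real numbers $V_k$, numbers $\Lambda_k\ge0$, subgradients $\xi^k\in\partial L_0(w^k)$ and a constant $\gamma>0$ such that, for all large $k$,*

$$V_{k-1}-V_k\ge\gamma\Lambda_k^2,\qquad0\le V_k-L_\beta(w^k)=O(\Lambda_k^2),\qquad\|\xi^k\|=O(\Lambda_k).$$

*Then $V_k$ converges Q-linearly, and $\Lambda_k=O(q^k)$ for some $q\in(0,1)$.*

*Proof.* The sequence $V_k$ is eventually nonincreasing and bounded below. So it has a finite limit $V^*$, and $\Lambda_k\to0$.

Let $\bar w^k$ be a critical point nearest to $w^k$. We have $\|e(w^k)\|\le\|\xi^k\|\to0$, and $L_\beta(w^k)\le V_k$ is bounded above for large $k$. Assumption 2.1 therefore gives $\|w^k-\bar w^k\|=O(\Lambda_k)$.

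Apply (12) at $w^k$ with the subgradient $\xi^k$, and at $\bar w^k$ with the subgradient $0$. This yields $|L_0(w^k)-L_0(\bar w^k)|=O(\Lambda_k^2)$. The constraint residual vanishes at $\bar w^k$, and at $w^k$ it has norm at most $\|\xi^k\|$. Hence

$$|V_k-L_\beta(\bar w^k)|=O(\Lambda_k^2). \tag{13}$$

In particular, $L_\beta(\bar w^k)\to V^*$. The points $\bar w^k$ lie in a compact subset of $\operatorname{crit}L_\beta$. On this set $L_\beta$ is locally constant, so it takes finitely many values. Therefore $L_\beta(\bar w^k)=V^*$ for all large $k$.

Now (13) gives $0\le V_k-V^*\le C(V_{k-1}-V_k)$ for some $C>0$ and all large $k$. Equivalently,

$$0\le V_k-V^*\le\frac C{1+C}(V_{k-1}-V^*).$$

The last claim follows from $\gamma\Lambda_k^2\le V_{k-1}-V^*$. ∎

**Theorem 4.2.** *In addition to the hypotheses of Theorem 3.5, let $f$ be convex and let Assumptions 2.1 and 2.2 hold. Then $\{E_k\}$ converges Q-linearly, and $\{w^k\}$ converges R-linearly to a KKT point of (1).*

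*Proof.* Optimality of $x^k$ gives $A^T(\lambda^{k-1}-\beta(r^k+\Delta y^k))\in\partial f(x^k)$. Together with (6), this shows that

$$\xi^k=\big(\beta A^T(p^k-r^k-\Delta y^k),\ \beta br^k,\ -r^k\big)\in\partial L_0(w^k). \tag{14}$$

By (10) and $\|r^k\|=O(D_k)$, Lemma 4.1 applies with $V_k=E_k$ and $\Lambda_k=D_k$. So $E_k$ converges Q-linearly, and (11) gives $\|\Delta w^k\|=O(q^k)$. Summing the geometric tail shows that $w^k$ converges R-linearly. The limit is a KKT point because $e$ is continuous and $e(w^k)\to0$. ∎

## 5. Inexact subproblems

The same argument covers the inexact method of [6, Section 5] when the tolerances are small. Let $f$ be convex. Keep the multiplier updates in (2), but require of $x^k$ and $y^k$ only that some

$$d_1^k\in\partial_xL_\beta(x^k,y^{k-1},\lambda^{k-1}),\qquad d_2^k=\nabla_yL_\beta(x^k,y^k,\lambda^{k-\frac12})$$

satisfy

$$|\langle d_1^k,\Delta x^k\rangle|+\|d_1^k\|^2\le\sigma_1\|\Delta x^k\|^2,\qquad|\langle d_2^k,\Delta y^k\rangle|+\|d_2^k\|^2\le\sigma_2\|\Delta y^k\|^2. \tag{15}$$

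The criteria of [6] imply (15). Put $\eta=\sqrt{\sigma_2}/L$ and $\tilde G=(1+2\eta)G$, and consider the conditions

$$\chi:=\frac\beta2\lambda_{\min}(A^TA)-\sigma_1>0,\qquad\tilde\kappa:=\frac{1-\ell}2-\frac{\sigma_2}\beta-\frac{\alpha\theta+\tilde G^2}s>0. \tag{16}$$

If Assumption 3.1 holds and $A$ has full column rank, then (16) holds for all sufficiently small $\sigma_1,\sigma_2\ge0$. We do not compare this threshold with the one in [6, Lemma 5.4]. Define

$$P_k=\mu\|r^k\|^2+\eta(1+2\eta)G^2\|\Delta y^k\|^2,\qquad\tilde\varepsilon=\frac{\tilde\kappa}{1+\tilde G^2},\qquad\tilde E_k=L_\beta(w^k)+\beta\Big(\frac1s+\tilde\varepsilon\Big)P_k.$$

**Theorem 5.1.** *Let $f$ be convex, let Assumptions 2.1, 2.2 and 3.1 and condition (16) hold, and suppose that the inexact iterates are bounded. Then $\{\tilde E_k\}$ converges Q-linearly, and $\{w^k\}$ converges R-linearly to a KKT point of (1).*

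*Proof.* Identity (5) is unchanged, and the right side of (6) gains $d_2^k$. By strong convexity of the $x$-subproblem and (15), the right side of (7) gains $\sigma_2\|\Delta y^k\|^2-\chi\|\Delta x^k\|^2$.

In the proof of Lemma 3.4, replace $h$ by $h-(d_2^{k+1}-d_2^k)/\beta$. All identities there remain valid. Moreover $\|d\|\le R$ and $\|h\|\le\ell R$, where

$$R=(1+\eta)\|\Delta y^{k+1}\|+\eta\|\Delta y^k\|.$$

The same proof therefore gives (8) with $R$ in place of $\|\Delta y^{k+1}\|$. Since $R^2\le(1+2\eta)\big((1+\eta)\|\Delta y^{k+1}\|^2+\eta\|\Delta y^k\|^2\big)$, we obtain

$$\|p^{k+1}\|^2\le\tilde G^2\|\Delta y^{k+1}\|^2+P_k-P_{k+1}.$$

As in Theorem 3.5, it follows that $\tilde E_{k-1}-\tilde E_k\ge\beta\tilde\varepsilon D_k^2+\chi\|\Delta x^k\|^2$ for $k\ge2$.

The subgradient (14) gains $(d_1^k,d_2^k,0)$, whose norm is $O(\|\Delta w^k\|)$. Apply Lemma 4.1 with $V_k=\tilde E_k$ and $\Lambda_k=\|\Delta w^k\|$, and conclude as in Theorem 4.2. ∎

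## 6. Conclusions

Under the hypotheses of Theorem 3.5, the single estimate (8) gives sufficient decrease and the sublinear rate. When $f$ is convex and Assumptions 2.1 and 2.2 hold, a compactness argument turns this decrease into the linear rates. The parameter condition is weaker than that of [6], and for the sublinear rate the step size region is optimal among pairs with $|1-\theta|<1+\alpha$. Boundedness of the iterates remains a hypothesis, as in the theorems of [6].

## Appendix. The auxiliary sequence and constants of [6]

The theorems of [6] are phrased using an auxiliary sequence $\mathcal F_k$ different from $E_k$. For a reader who wants that sequence and its constants, we recover them here. Estimate (17) is the descent estimate of [6], which we rederive from (9).

Assume the hypotheses of Theorem 3.5 and condition (4). Put $\rho=|b|/a$, take $\nu=2/(2+\sigma)\in(\rho,1)$, and let $K=\nu/(s\beta(\nu-\rho))$. In this notation the quantities of [6] are

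$$\mathcal F_k=L_\beta(w^k)+\rho K\|\Delta\lambda^k\|^2+c_2\|\Delta y^k\|^2,\qquad c_2=\frac{3\alpha^2\beta^2\rho^2K}{1-\rho},$$

$$a_1=\frac{\beta-L}2-\frac{\alpha\theta\beta}s-\frac{3s^2L^2K}{a^2(1-\rho)}-2c_2,\qquad a_\lambda=(1-\rho)K-\frac1{s\beta}.$$

The last constant is written $\frac{c_1}2-\frac{c_1}{2+\sigma}$ there. It is positive for $\theta\ne1$ and zero for $\theta=1$. By (4), $a_1>0$ for small $\sigma>0$; fix such a $\sigma$. The initialization [6, (13)] chooses $\Delta y^0,\Delta\lambda^0$ so that (6) holds at $k=0$ when $r^0$ is defined by (5).

For $k\ge0$, equations (5) and (9) give

$$ap^{k+1}=bp^k+sh+\alpha b(\Delta y^{k+1}-\Delta y^k).$$

By convexity of the squared norm,

$$\|p^{k+1}\|^2\le\rho\|p^k\|^2+\frac{3(s^2\ell^2+\alpha^2b^2)\|\Delta y^{k+1}\|^2+3\alpha^2b^2\|\Delta y^k\|^2}{a^2(1-\rho)}.$$

Multiplying by $K\beta^2$ and adding (7), we get

$$\mathcal F_{j-1}-\mathcal F_j\ge N_j:=a_1\|\Delta y^j\|^2+a_\lambda\|\Delta\lambda^j\|^2\qquad(j\ge1). \tag{17}$$

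**Convergence.** Since $0\le\mathcal F_k-L_\beta(w^k)=O(D_k^2)$, we have $\mathcal F_k\to E^*$. Under the hypotheses of Theorem 4.2 this convergence is Q-linear. For $\theta\ne1$, apply Lemma 4.1 with $V_k=\mathcal F_k$ and $\Lambda_k=D_k$. For $\theta=1$, we have $\mathcal F_k=E_k$.

**Constants.** Put $T=\mathcal F_0-E^*$, so that $\sum_jN_j\le T$. For every $k\ge1$, some $j\le k$ has $N_j\le T/k$. This gives the bounds on $\Delta y^j$ and $\Delta\lambda^j$ that come from [6, (29)–(30)].

Let $\theta\ne1$, since otherwise the constant in the bound on $\Delta x^j$ is undefined. For $j\ge2$, (5) gives

$$sA\Delta x^j=p^j-p^{j-1}+\theta\Delta y^j+\alpha\Delta y^{j-1}.$$

By the Cauchy–Schwarz inequality,

$$\|\Delta x^j\|^2\le\frac{C_1}4(N_{j-1}+N_j),\qquad C_1=\frac4{s^2\lambda_{\min}(A^TA)}\Big(\frac2{\beta^2a_\lambda}+\frac{\alpha^2+\theta^2}{a_1}\Big),$$

and this $C_1$ is the constant of [6].

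Some $j\in\{2,\dots,k+1\}$ satisfies both $N_j\le T/k$ and $N_{j-1}+N_j\le2T/k$. Otherwise, working down from $k+1$, we could cover these $k$ indices by disjoint singletons and pairs, each with average of $N$ greater than $T/k$. That would contradict $\sum_jN_j\le T$. At this common index,

$$\|\Delta x^j\|^2\le\frac{C_1T}{2k},\qquad\|\Delta y^j\|^2\le\frac T{a_1k},\qquad\|\Delta\lambda^j\|^2\le\frac T{a_\lambda k}.$$

Applying this with $k-1$ also gives $\min_{j\le k}\|\Delta x^j\|^2\le C_1T/k$ for every $k\ge2$.

The statement in [6] has $j\le k$ for all $k\ge1$, but its bound on $\Delta x^j$ can fail at $k=1$. Take $A=1$, $c=0$, $g=0$, $f(0)=0$, $f(1)=-\beta/2$, and $f=+\infty$ elsewhere. Let $w^0=(1,0,0)$, $\Delta y^0=\Delta\lambda^0=0$, and $w^k=0$ for $k\ge1$. This sequence satisfies (2), and it has $T=0$ but $\Delta x^1\ne0$.
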